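# Coupled Actor-Critic with Static Spectral Risk Measures: Policy Penalties Are Tractable Where Policy Constraints Are NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning with a static Spectral Risk Measure (SRM) is posed with a KL budget around the behavior policy, and is solved by fixing the Lagrange multiplier. For the expected return, duality makes the two formulations equivalent. We show that for an SRM they differ even in computational complexity. We study *ordered* MDPs, which include all deterministic environments with random initial states. There the penalized problem is nonconcave, and the usual alternating method can need exponentially many restarts. Nevertheless, a chain of coupled copies of that method finds an ε-globally optimal policy with O(ε⁻⁴) inner optimizations, for every bounded risk spectrum. This count is independent of the state and action spaces, the horizon and the penalty strength. In contrast, for every smooth strictly decreasing spectrum, the constrained problem on the same class has no fully polynomial approximation scheme unless P = NP.

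## 1 Introduction

An agent trained from logged data must often guard against poor outcomes while staying near the behavior that produced the data. Moghimi and Ku (2025b) combine these aims by maximizing a static SRM of the return under a KL constraint. Their method alternates two steps. The inner step maximizes the expectation of a concave risk function of the return. The outer step rebuilds that function from the resulting return distribution. Offline, they replace the constraint by a multiplier chosen by the user.

This replacement comes from risk-neutral learning, where convex duality justifies it. An SRM, however, is convex in the return distribution and is being maximized, so that justification is lost. We therefore ask: **does fixing the multiplier change which problem is being solved, and can either problem be solved globally?**

The replacement changes the problem substantially, and on a broad class of environments it turns a hard problem into a tractable one. In these environments, with the multiplier fixed, a steeper risk function yields a stochastically larger return, which in turn yields a steeper risk function. A budget breaks this monotonicity, since divergence spent on one initial state is taken from another.

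Our contributions are the following:

- We show that tuning the multiplier can miss almost all of the constrained optimum, for every SRM other than the expectation.
- We give a coupled actor-critic method that solves the penalized problem globally on ordered MDPs, even with inexact actors and critics. Independent restarts can require exponentially more runs.
- We prove that the constrained problem on ordered MDPs is NP-hard at inverse-polynomial accuracy, already with one time step and two actions.

## 2 Related Work

### 2.1 Static Spectral Risk in RL

Bäuerle and Glauner (2021) use the supremum representation of Pichler (2015) to split SRM optimization into an expected-utility problem and a global search over risk functions. Kim et al. (2024) search over discretized risk functions. Moghimi and Ku (2025a,b) use a closed-form outer update, and the latter paper proves monotone improvement and stationarity in the online setting.

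### 2.2 Risk-sensitive Learning with Policy Penalties

Fixing the multiplier follows Peng et al. (2019) and Nair et al. (2020). For CVaR with a KL penalty, Wang et al. (2026) reduce the outer problem to one threshold. Liang and Yu (2026) and Bobrin et al. (2026) observe that this threshold problem can be nonconvex, and the latter solve it on a finite sample by enumeration. A general spectrum needs one threshold per quantile level, and enumeration is exponential in their number. We know of no earlier polynomial global guarantee for a general spectrum applied across many initial states.

### 2.3 Supermodularity and Spatial Coupling

Our structural lemma is in the tradition of Topkis (1978). The property it establishes is called ultramodularity by Marinacci and Montrucchio (2005), and similar monotone responses underlie submodular mean-field games (Dianetti et al., 2021). Once the lemma is known, general submodular minimizers (Bach, 2019; Axelrod et al., 2020) can also be applied after discretization. Lagrangian gaps (Everett, 1963) and the difficulty of submodular minimization under a size constraint (Svitkina and Fleischer, 2011) are known in other settings.

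We borrow the double sliding window of our algorithm from spatially coupled codes (Kudekar et al., 2011, 2015). Yedla et al. (2014) show that fixed points of coupled monotone *scalar* recursions asymptotically locate the global optimum of a potential. Yedla et al. (2012) give conditions under which smooth vector recursions converge to zero. Our theorem bounds the global optimality gap after finitely many rounds, for a function-valued recursion that may be discontinuous and inexact.

## 3 Preliminary Studies

Consider an MDP with finite state and action sets, horizon $T$, and initial distribution $\xi_0$. Rewards are nonnegative, finitely supported, and scaled so that the discounted return $G^\pi$ lies in $[0,1]$. Policies may be randomized and history-dependent.

Write $S^\pi(z)=\mathbb P(G^\pi>z)$ for the survival function. Functions on $[0,1)$ are bounded and measurable, are compared pointwise, and have inner product $\langle u,v\rangle=\int_0^1uv\,dz$.

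### 3.1 Spectral Risk Measure

A spectrum is a nonincreasing $\phi\ge0$ on $[0,1]$ with integral one (Acerbi, 2002). Set $\psi(s)=\phi(1-s)$ and $g(s)=\int_0^s\psi$. Then $g$ is convex, and Fubini's theorem gives

$$\operatorname{SRM}_\phi(G^\pi)=\int_0^1F_{G^\pi}^{-1}(\alpha)\phi(\alpha)\,d\alpha=\int_0^1g(S^\pi(z))\,dz. \tag{1}$$

For $r\ge0$ let $g^*(r)=\int_0^1(r-\psi(s))_+\,ds$. Since $\psi$ is nondecreasing,

$$g(s)\ge rs-g^*(r),\quad\text{with equality at }r=\psi(s). \tag{2}$$

### 3.2 Policy Constraints and Policy Penalties

Let $\pi_\beta$ be a Markov behavior policy with full support. Let $\mathrm{KL}(\pi)$ be the expected sum, along trajectories of $\pi$, of the per-step divergences from $\pi_\beta$. We compare

$$\max_\pi\ \operatorname{SRM}_\phi(G^\pi)\quad\text{subject to}\quad\mathrm{KL}(\pi)\le B \tag{C}$$

with

$$\max_\pi\ J(\pi):=\operatorname{SRM}_\phi(G^\pi)-D(\pi),\qquad D(\pi)=\lambda\,\mathrm{KL}(\pi)+\mathbb E_\pi\sum_tc(X_t,A_t). \tag{P}$$

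Here $\lambda\ge0$, and the optional cost $c$ allows a behavior-cloning term. Moghimi and Ku (2025b) implement their penalties at states drawn from the dataset, whereas we charge them along the learner's trajectories. The two conventions agree when $T=1$, which is the setting of all our negative results.

We represent a risk function by its slope $u$, so that $h(z)=\int_0^zu$ and $\mathbb E\,h(G^\pi)=\langle u,S^\pi\rangle$. The inner optimization is

$$\Psi(u)=\max_\pi\{\langle u,S^\pi\rangle-D(\pi)\}. \tag{3}$$

It is an ordinary regularized MDP once the state is extended by the time and the accumulated reward. The *alternating method* solves (3), sets $u\leftarrow\psi\circ S^\pi$, and repeats.

### 3.3 Ordered MDPs

We call an MDP **ordered** if each initial state satisfies one of the following conditions.

1. From that state, the transitions and all rewards except the last are deterministic, and the survival functions of the returns of the different action sequences are totally ordered.
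2. From that state, the return has at most two possible values. The transitions are arbitrary.

The first case includes all deterministic environments, such as text generation from a random prompt, and remains valid when action-independent noise is added to the final reward. The second covers success-or-failure tasks whose stakes depend on the initial state. Tasks that offer a choice between a safe action and an incomparable gamble, as in trading, are generally not ordered.

## 4 Method

We first compare the solutions of (C) and (P). We then solve (P), show that restarts cannot replace our coupling, and prove that (C) is hard.

**Proposition 4.1.** *Let $\phi$ not be almost everywhere constant, and let $\zeta\in(0,1/2)$. There are a deterministic two-armed bandit and a budget $B$ for which (C) has value $g(1-\zeta)$. Yet, for $c=0$ and every $\lambda\ge0$, each maximizer of (P) that meets the budget has SRM less than $\zeta$.*

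The proof is in Appendix A. As $\zeta\to0$, the shortfall tends to the entire range of returns.

### 4.1 Global Optimization with a Policy Penalty: Coupled AC-SRM

The next lemma, proved in Appendix B, is the only property of the environment that our main theorem uses.

**Lemma 4.2.** *In an ordered MDP, if $u\le u'$ and $d\ge0$, then*
$$\Psi(u+d)-\Psi(u)\le\Psi(u'+d)-\Psi(u').$$

Assume $\phi\le L$. Given a slope $u$, an inner solver returns a policy $\pi$ and a nonincreasing estimate $\hat S:[0,1)\to[0,1]$ of $S^\pi$. We call this answer *$(\eta,\delta)$-accurate* if

$$\big[\Psi(u)-\langle u,S^\pi\rangle+D(\pi)\big]+L\,\big\|(|\hat S-S^\pi|-\eta)_+\big\|_1\le\delta. \tag{4}$$

For example, a $\delta$-optimal actor and a critic with uniform CDF error $\eta$ qualify.

Algorithm 1 places copies of the alternating method on a line. Each risk function is built from the pooled returns of $w$ neighboring actors. Each actor optimizes the average of $w$ neighboring risk functions. The slope is pinned to $0$ at one end of the line and to $L$ at the other.

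> **Algorithm 1: Coupled AC-SRM**
>
> **Input:** An integer $w\ge2$. Put $K=w^2$ and $n=K+w-1$.
>
> **Initialize:** $v_j=0$ for $j\le K$, $v_j=L$ for $j>K$, and $Y_0=\dots=Y_n=0$.
>
> **Repeat:**
>
> **Step 1 (inner optimization).** For $i=1,\dots,n$, obtain an answer $(\pi_i,\hat S_i)$ for
> $$u_i=\frac1w\sum_{j=i-w+1}^{i}v_j.$$
>
> **Step 2 (ordering).** For $i=1,\dots,n$ in turn, set $Y_i\leftarrow\max\{Y_i,Y_{i-1},\hat S_i\}$.
>
> **Step 3 (outer update).** For $j=1,\dots,K$, set
> $$\bar Y_j=\frac1w\sum_{i=j}^{j+w-1}Y_i,\qquad v_j^+=\psi\circ\bar Y_j.$$
>
> **Step 4 (stopping).** If $\sum_{j=1}^K\|v_j^+-v_j\|_1\le L$, choose $m\in\{w,2w,\dots,w^2\}$ minimizing $\|v_{m+w}-v_m\|_1$ and **return** $\pi_{m+w-1}$. Otherwise set $v_j\leftarrow v_j^+$ for $1\le j\le K$.

Every queried slope is nonincreasing in $z$, so every risk function is concave. The algorithm never evaluates $J$ or the penalty, even when selecting its output.

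**Theorem 4.3.** *Let the MDP be ordered, let $\phi\le L$, and let all answers be $(\eta,\delta)$-accurate. Algorithm 1 stops within $w^2$ rounds and $2w^4$ inner optimizations. Its output $\hat\pi$ satisfies*

$$\max_\pi J(\pi)-J(\hat\pi)\le\frac{4L}{w}+2L\eta+4w^6\delta.$$

Taking $w=\lceil8L/\varepsilon\rceil$, $\eta=\varepsilon/(8L)$ and $\delta=\varepsilon/(16w^6)$ gives accuracy $\varepsilon\in(0,1)$ with $O((L/\varepsilon)^4)$ calls.

The idea is that the actors trace an increasing path from slope $0$ to slope $L$. By Lemma 4.2, their return distributions bound $\Psi$ from above even far from this path. Once the chain has nearly stopped moving, this bound certifies global optimality wherever the path is nearly flat. Appendix C proves the theorem and the following consequence.

**Corollary 4.4.** *Fix a spectrum with $\int\phi^p<\infty$ for some $p>1$. On an ordered MDP given by tables, an $\varepsilon$-optimal policy for (P) can be computed with a number of arithmetic operations and evaluations of $\exp$, $\log$ and $\phi$ that is polynomial in the table size, $T$ and $1/\varepsilon$.*

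This covers the CVaR, Mean-CVaR, Exponential, Dual Power, Wang and Proportional Hazard spectra.

### 4.2 Independent Restarts

Running the copies separately and keeping the best is exponentially less effective. The proof is in Appendix D.

**Theorem 4.5.** *Let $\phi(\alpha)=2(1-\alpha)$, let $n\ge1$, and put $\varepsilon=1/(40n^2)$ and $\lambda=1/(16n^2)$. For any random list of $M$ initial risk functions, there is a deterministic MDP with $T=1$ and two actions on which the following holds. The probability that any iterate of any of the $M$ exact alternating runs is $\varepsilon$-optimal for (P) is at most $Me^{-n/8}$.*

Thus initializations chosen in advance need $\exp(\Omega(\varepsilon^{-1/2}))$ runs, however long each run lasts.

### 4.3 Hardness with a Policy Constraint

**Theorem 4.6.** *Fix a spectrum that is $C^2$ with negative derivative near some point of $(0,1)$. Unless P = NP, neither of the following problems has an algorithm that returns a feasible $\varepsilon$-optimal policy in time polynomial in the input size and $1/\varepsilon$:*

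*(a) problem (C) on ordered MDPs;*

*(b) problem (P) on general MDPs.*

*Both statements hold with $T=1$ and two actions.*

The proof is in Appendix E. The hypothesis holds for the risk-averse Exponential, Dual Power, Wang and Proportional Hazard spectra. For each of them, part (a) and Corollary 4.4 separate the constraint from the penalty on the same class of environments. Part (b) records that the ordering assumption cannot simply be dropped.

## 5 Conclusion

With a static SRM, a fixed multiplier defines a different problem from a KL budget. On ordered MDPs the penalized problem can be solved globally by coupling the existing inner and outer updates, while the constrained problem is NP-hard.

These are optimization results. They assume an accurate inner solver and do not bound the data needed to obtain one, and we report no experiments. We do not know whether the exponent four is optimal. Our hard instances for (C) use ordered random rewards, so the complexity of (C) with fully deterministic rewards also remains open.

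## Appendix A. Proof of Proposition 4.1

Throughout the appendices, $H\le\log2$ denotes binary entropy and $\mathrm{kl}$ denotes binary KL divergence.

The function $g$ is convex, fixes $0$ and $1$, and is not the identity. Hence $\Delta:=\min_{p\in[\zeta,1-\zeta]}(p-g(p))>0$.

Let the two arms pay $0$ and $1$. Let $\pi_\beta$ choose the second with a probability $\beta<\zeta$ so small that $\mathrm{kl}(\zeta\|\beta)>1/\Delta$. A policy choosing that arm with probability $p$ has SRM $g(p)$. With $B=\mathrm{kl}(1-\zeta\|\beta)$, the largest feasible $p$ is $1-\zeta$.

Suppose $p\in[\zeta,1-\zeta]$ maximizes $J(p)=g(p)-\lambda\,\mathrm{kl}(p\|\beta)$. Since $\mathrm{kl}(p\|\beta)+H(p)$ is affine in $p$, the inequality $J(p)\ge pJ(1)+(1-p)J(0)$ gives $\lambda H(p)\ge p-g(p)$. Thus $\lambda\ge\Delta$, and

$$J(p)\le1-\Delta\,\mathrm{kl}(\zeta\|\beta)<0\le J(\beta),$$

a contradiction. Every feasible maximizer therefore has $g(p)\le p<\zeta$. ∎

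## Appendix B. Proof of Lemma 4.2

Policies observe the initial state, so $\Psi=\sum_x\xi_0(x)\Psi_x$, where $\Psi_x$ is the inner value from $x$. It suffices to treat one $x$. Put $e=u'-u\ge0$.

**Case 1.** A policy is a distribution over action sequences $\tau$. Let $S_\tau$ be the survival function of the return of $\tau$, and let $C_\tau$ be its total cost. For $\lambda>0$, the chain rule for KL and the Gibbs variational formula give

$$\Psi_x(u)=\lambda\log\sum_\tau\pi_\beta(\tau)\exp\frac{\langle u,S_\tau\rangle-C_\tau}{\lambda}.$$

Let $\nu$ be the distribution proportional to these summands, and put $f_d(\tau)=\exp(\langle d,S_\tau\rangle/\lambda)$. The claim is equivalent to $\mathbb E_\nu f_d\,\mathbb E_\nu f_e\le\mathbb E_\nu[f_df_e]$. Because the $S_\tau$ are totally ordered and $d,e\ge0$,

$$(f_d(\tau)-f_d(\tau'))(f_e(\tau)-f_e(\tau'))\ge0.$$

Averaging over independent $\tau,\tau'\sim\nu$ proves the claim. Letting $\lambda\downarrow0$ covers $\lambda=0$.

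**Case 2.** Let the possible returns be $z_0\le z_1$. Then

$$\Psi_x(u)=\int_0^{z_0}u+\max_\pi\Big\{\mathbb P_x(G^\pi=z_1)\int_{z_0}^{z_1}u-D_x(\pi)\Big\},$$

where $D_x$ is the penalty from $x$. The first term is linear. The second is a convex function of the scalar $\int_{z_0}^{z_1}u$, and convex functions of one variable have increasing increments. ∎

## Appendix C. Proofs of Theorem 4.3 and Corollary 4.4

We first turn inexact answers into bounds on increments of $\Psi$.

**Lemma C.1.** *Let $0\le d\le L$.*

*(a) If $\hat S$ answers a query $u\ge p+d$, then*
$$\Psi(p+d)-\Psi(p)\le\langle d,\hat S\rangle+\eta\|d\|_1+\delta.$$

*(b) If $Y$ is the maximum of $r$ estimates answering queries $u^1,\dots,u^r\le p$, then*
$$\Psi(p+d)-\Psi(p)\ge\langle d,Y\rangle-\eta\|d\|_1-r\delta.$$

*Proof.* Use the policy returned for $u$ as a candidate at $u+e$. By (4), whenever $|e|\le L$,

$$\Psi(u+e)\ge\Psi(u)+\langle e,\hat S\rangle-\eta\|e\|_1-\delta. \tag{5}$$

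For (a), Lemma 4.2 bounds the increment by $\Psi(u)-\Psi(u-d)$. Apply (5) with $e=-d$.

For (b), let $d^k$ be $d$ restricted to the points where the $k$th estimate is the first to attain the maximum. Add $d^1,\dots,d^r$ to $p$ in turn. By Lemma 4.2, the $k$th increment is at least $\Psi(u^k+d^k)-\Psi(u^k)$. Apply (5) and sum. ∎

### Proof of Theorem 4.3

For $0\le u\le L$, define $\Phi(u)=\Psi(u)-\int_0^1g^*(u(z))\,dz$. By (1), (2) and (4),

$$J(\pi)\le\Phi(\psi\circ S^\pi)\ \text{ for every }\pi,\qquad J(\pi_i)\ge\Phi(u_i)-\delta. \tag{6}$$

It therefore suffices to compare $\Phi$ at the selected slope with $\Phi(a)$ for an arbitrary function $0\le a\le L$.

**Step 1: Termination.** By construction, $Y_i$ is nondecreasing in $i$ and across rounds. Since $\psi$ is nondecreasing with values in $[0,L]$, the same holds for $v_j$ and $u_i$. In particular, $v_j\le v_j^+$.

The stopping statistics therefore sum to at most $KL$ over all rounds. The algorithm stops within $K$ rounds, after at most $nK\le2w^4$ calls.

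Fix the last round and put $k=m+w-1$. The $w$ norms compared when choosing $m$ sum to at most $L$. Also $v_m\le u_k\le v_{m+w}$. Hence

$$\|u_k-v_m\|_1\le L/w. \tag{7}$$

Set $Y_{n+1}=1$, and extend the formula for $\bar Y_j$ to $0\le j\le K+1$. Then

$$0\le\bar Y_j-\bar Y_{j-1}=\frac{Y_{j+w-1}-Y_{j-1}}{w}\le\frac1w. \tag{8}$$

Define

$$b_j(a)=\min(a,v_j)-\min(a,v_{j-1}),\qquad\Gamma(a)=\sum_{j=1}^{K+1}\langle b_j(a),\bar Y_j\rangle.$$

Each $b_j(a)$ is nonnegative and vanishes unless $1\le j\le K+1$.

**Step 2: A global upper bound.** Let $p_i=\frac1w\sum_{j=i-w+1}^i\min(a,v_j)$. Then $p_0=0$, $p_{n+1}=a$, and $p_i\le u_i$ for $1\le i\le n$. Moreover,

$$p_i-p_{i-1}=\frac1w\sum_{j=i-w+1}^ib_j(a)\ge0.$$

For $1\le i\le n$, Lemma C.1(a) and $\hat S_i\le Y_i$ give

$$\Psi(p_i)-\Psi(p_{i-1})\le\langle p_i-p_{i-1},Y_i\rangle+\eta\|p_i-p_{i-1}\|_1+\delta.$$

For $i=n+1$ this holds without the error terms, because every survival function is at most one. Summing and exchanging the sums over $i$ and $j$ yields

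$$\Psi(a)-\Psi(0)\le\Gamma(a)+L\eta+n\delta. \tag{9}$$

**Step 3: A lower bound along the chain.** Put $u_0=0$. For $i\ge2$, $Y_{i-1}$ is the maximum of at most $(i-1)K$ estimates, all answering queries that are at most $u_{i-1}$. Lemma C.1(b) thus applies to the increment from $u_{i-1}$ to $u_i$. For $i=1$ we use $\Psi(u_1)\ge\Psi(0)$ and $Y_0=0$. Summing gives

$$\Psi(u_k)-\Psi(0)\ge\sum_{i=1}^k\langle u_i-u_{i-1},Y_{i-1}\rangle-L\eta-\tfrac12Kn^2\delta.$$

Substitute $u_i-u_{i-1}=\frac1w\sum_{j=i-w+1}^i(v_j-v_{j-1})$ and discard the nonnegative terms with $j>m$. Since $k=m+w-1$, the remaining sum equals $\sum_{j=1}^m\langle v_j-v_{j-1},\bar Y_{j-1}\rangle$. By (8), this is at least $\Gamma(v_m)-L/w$. Therefore

$$\Psi(u_k)-\Psi(0)\ge\Gamma(v_m)-\frac Lw-L\eta-\tfrac12Kn^2\delta. \tag{10}$$

**Step 4: The upper bound is nearly maximized at $v_m$.** We claim that

$$\Gamma(a)-\int g^*(a)\le\Gamma(v_m)-\int g^*(v_m)+\frac{2L}{w}. \tag{11}$$

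Write $g^*(r)=\int_0^r\chi$, where $\chi(r)\in[0,1]$ is the Lebesgue measure of $\{s:\psi(s)<r\}$. Monotonicity of $\psi$ gives

$$r\le\psi(s)\Rightarrow\chi(r)\le s,\qquad r>\psi(s)\Rightarrow\chi(r)\ge s. \tag{12}$$

Fix $z$ and suppress it from the notation. For $r\in(0,L]$, let $j$ be the unique index with $v_{j-1}<r\le v_j$, and put

$$\sigma(r)=\bar Y_j,\qquad N(r)=\#\{1\le l\le K:\ v_l<r\le v_l^+\}.$$

The integrand of $\Gamma(a)-\int g^*(a)$ at $z$ is $\int_0^a(\sigma-\chi)\,dr$.

*Suppose $r\le v_m$.* Then $j\le m\le K$ and $r\le v_j\le v_j^+=\psi(\bar Y_j)$. By (12), $\sigma(r)-\chi(r)\ge0$.

*Suppose $r>v_m$.* Then $j>m\ge w$. The indices in $\{1,\dots,K\}$ whose updated slope is below $r$ form an initial segment $\{1,\dots,l\}$, where $l=j-1-N(r)$. If $l\ge1$, then (12) and (8) give $\chi(r)\ge\bar Y_l\ge\bar Y_j-(j-l)/w$. If $l=0$, then $(j-l)/w>1\ge\sigma(r)$. In both cases,

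$$\sigma(r)-\chi(r)\le\frac{1+N(r)}{w}.$$

Consequently, whether $a$ lies above or below $v_m$,

$$\int_{v_m}^a(\sigma-\chi)\,dr\le\frac1w\int_0^L(1+N(r))\,dr=\frac1w\Big(L+\sum_{l=1}^K(v_l^+-v_l)\Big).$$

Integrating over $z$ and using the stopping rule proves (11).

**Step 5: Conclusion.** The function $g^*$ is 1-Lipschitz, so (7) gives $\int g^*(u_k)\le\int g^*(v_m)+L/w$. Combining this with (9), (10) and (11),

$$\Phi(a)-\Phi(u_k)\le\frac{4L}{w}+2L\eta+\big(n+\tfrac12Kn^2\big)\delta.$$

Now apply (6). Since $n+1\le2w^2$, the final coefficient of $\delta$ is at most $2w^2+2w^6\le4w^6$. ∎

### Proof of Corollary 4.4

Replacing $\phi$ by $\min(\phi,L)$ changes every objective value by at most $L^{1-p}\int\phi^p$. This is below $\varepsilon/4$ for some $L$ polynomial in $1/\varepsilon$. The preceding proof never uses $\int\phi=1$, so it applies to the truncated spectrum with accuracy $\varepsilon/2$.

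To answer a query, round each discounted reward down to a multiple of $\rho=\delta/(2LT)$. For every policy, this lowers the survival function by at most $T\rho$ in $L^1$. The extended state (time, state, rounded accumulated reward) takes polynomially many values.

Backward induction solves the rounded inner problem, using log-sum-exp when $\lambda>0$ and a maximum when $\lambda=0$. A forward pass gives the rounded survival function $\hat S$. Each of the two terms in (4) is then at most $LT\rho$, so the answer is $(0,\delta)$-accurate for the original MDP. All functions in Algorithm 1 are step functions on the $\rho$-grid, and $1/\rho$ is polynomial. ∎

## Appendix D. Proof of Theorem 4.5

Here $g(s)=s^2$, $\psi(s)=2s$ and $c=0$. For $b\in\{0,1\}^n$, build blocks $k=0,\dots,n-1$. Each block has two initial states of probability $1/(2n)$:

- In the passive state, both actions pay $(k+b_k)/n$.
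- In the active state, the two actions pay $k/n$ and $(k+1)/n$.

Put $o_k=2(n-1-k)$. Let $\theta_k=3/4$ if $b_k=0$ and $\theta_k=1/4$ if $b_k=1$. In the active state, the behavior policy gives the better action log-odds $-16(o_k+b_k+\theta_k)$. In passive states it is uniform, and every inner optimum copies it.

Let $p_k$ be the learner's probability of the better action. On $[k/n,(k+1)/n)$ we have $S^\pi=(o_k+b_k+p_k)/(2n)$. Substituting into (P) gives

$$J=\text{const}+\frac1{2n^3}\sum_kf_k(p_k),\qquad f_k(p)=\frac{p^2}{2}-\theta_kp+\frac{H(p)}{16}.$$

For a risk function $h$, put $e_k=n^2[h((k+1)/n)-h(k/n)]-o_k$. The inner optimum gives $p_k$ log-odds $16(e_k-b_k-\theta_k)$. After an outer update, $e_k=b_k+p_k$. Later iterates therefore follow

$$p_k\leftarrow\frac1{1+\exp(-16(p_k-\theta_k))}.$$

Call block $k$ *trapped* if the initial risk function has $e_k\ge1$ and $b_k=0$, or $e_k<1$ and $b_k=1$.

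In the first case, the first iterate has log-odds at least $4$ and so lies in $[7/8,1]$. This interval is invariant, because $1/(1+e^{-2})>7/8$. On it,

$$f_k(p)\le-\frac14+\frac{\log2}{16}<f_k(0)-\frac15.$$

The second case follows by the symmetry $p\mapsto1-p$. Hence every trapped block loses more than $1/(10n^3)$ at every iterate, and an $\varepsilon$-optimal iterate requires fewer than $n/4$ trapped blocks.

Draw $b$ uniformly. For a fixed initial risk function, the blocks are trapped independently with probability $1/2$. By Hoeffding's inequality, fewer than $n/4$ are trapped with probability at most $e^{-n/8}$. A union bound over the list gives $Me^{-n/8}$ on average over $b$, so some $b$ satisfies this bound. ∎

## Appendix E. Proof of Theorem 4.6

By hypothesis, there are a rational $s_0\in(0,1)$ and constants $\gamma_1\ge0$, $\gamma_2>0$, $C>0$ and $y_0\in(0,1-s_0)$ such that

$$|g(s_0+y)-g(s_0)-\gamma_1y-\gamma_2y^2|\le Cy^3\qquad(0\le y\le y_0). \tag{13}$$

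We reduce from computing the maximum cut size $\mathrm{MC}$ of an unweighted graph, which is NP-hard (Garey et al., 1976). Let the graph have $N$ vertices and $M\ge1$ edges. Orient the edges arbitrarily and add $N$ isolated vertices. The $2N$ vertices are the initial states, drawn uniformly.

**Rewards.** Split $[0,1)$ into $4M$ equal cells. Give each edge $e$ its own four consecutive cells, and let $f_e$ equal $1,-1,-1,1$ on them and zero elsewhere. Let $b$ equal $2(4M+1-l)$ on cell $l$. The $f_e$ are orthogonal to each other, to constants and to $b$, and $\langle f_e,f_e\rangle=1/M$. For a vertex $x$, put

$$a_x=\sum_{e\text{ leaving }x}f_e-\sum_{e\text{ entering }x}f_e,\qquad\text{so that }|a_x|\le1.$$

Choose a rational, inverse-polynomial $\kappa>0$ with

$$10M\kappa\le y_0,\qquad C(10M\kappa)^3\le\frac{\omega}{10},\qquad\text{where }\omega:=\frac{\gamma_2\kappa^2}{4N^2M}.$$

In state $x$, give the rewards of actions $0$ and $1$ the following survival functions on $[0,1)$:

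$$S_{x,0}=s_0+\kappa b,\qquad S_{x,1}=s_0+\kappa(b+1+a_x). \tag{14}$$

Both take values in $[0,1]$. Both are nonincreasing, since $b$ drops by $2$ between cells and $a_x$ rises by at most $2$. They therefore define rational distributions on $4M+1$ points. Also $S_{x,0}\le S_{x,1}$, so the MDP is ordered.

**Objective.** Let $p_x=\pi(1\mid x)$, let $\bar p$ be the mean of the $p_x$, and put $\operatorname{cut}(p)=\sum_{e=(i,j)}(p_i-p_j)^2$. Then

$$S^\pi=s_0+\kappa\Big(b+\bar p+\frac1{2N}\sum_{e=(i,j)}(p_i-p_j)f_e\Big).$$

Since $0\le S^\pi-s_0\le10M\kappa$, equation (13) and orthogonality give

$$\big|\operatorname{SRM}_\phi(G^\pi)-Q(\bar p)-\omega\operatorname{cut}(p)\big|\le\omega/10, \tag{15}$$

where $Q(t)=g(s_0)+\gamma_1\kappa\int(b+t)+\gamma_2\kappa^2\int(b+t)^2$. On $[0,1]$, $Q$ is increasing with slope at most $\gamma_1+2\gamma_2$.

**Part (a).** Choose a polynomially bounded integer $m\ge8$ with $Q(\frac12+\frac4m)-Q(\frac12)\le\omega/10$. Let $\pi_\beta(1\mid x)=1/(1+2^m)$, which has polynomial bit length. The divergence in state $x$ is

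$$mp_x\log2-H(p_x)+\log(1+2^{-m}),$$

so $|\mathrm{KL}(\pi)/\log2-m\bar p|\le1$. Take an integer $B$ with $B/\log2\in[\frac m2+1,\frac m2+3]$. Every policy with $\bar p\le\frac12$ is then feasible, and every feasible policy has $\bar p\le\frac12+\frac4m$.

Take the indicator of one side of a maximum cut, and use the isolated vertices to make $\bar p=\frac12$. This policy is feasible, and by (15) its SRM is at least $Q(\frac12)+\omega\,\mathrm{MC}-\omega/10$. On the other hand, every feasible policy $p$ has SRM at most $Q(\frac12)+\omega\operatorname{cut}(p)+2\omega/10$.

For an inverse-polynomial $\varepsilon\le\omega/10$, any feasible $\varepsilon$-optimal policy thus has $\operatorname{cut}(p)\ge\mathrm{MC}-2/5$. Convexity on the cube gives $\operatorname{cut}(p)\le\mathrm{MC}$. Hence $\mathrm{MC}=\lceil\operatorname{cut}(p)\rceil$, which can be read from the policy.

**Part (b).** Delete the constant $1$ from $S_{x,1}$ in (14). Then (15) holds with $Q(0)$ in place of $Q(\bar p)$. Take $\pi_\beta$ uniform, $c=0$, and a rational $\lambda\in(0,\omega/10]$. Every penalty lies in $[0,\omega/10]$. Any $\varepsilon$-optimal policy with $\varepsilon\le\omega/10$ again has $\operatorname{cut}(p)\ge\mathrm{MC}-2/5$, and so determines $\mathrm{MC}$. ∎
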